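# Completely Horizon-Free Structure-Aware Policy Identification with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many calls to a generative model are needed to find a near-optimal policy of a Markov decision process (MDP), as a function of its gaps and variances. In the BESPOKE bound of Zanette, Kochenderfer and Brunskill, an action with gap $\Delta$ still pays for the horizon $H$ through a range term $H/\Delta$, an additive term $SH^2$, and logarithms. We give an algorithm that needs no prior knowledge, replaces the range $H$ by the span of the optimal value function, and removes the additive term. When accuracy is measured per time step, its bound does not contain the discount factor, even inside logarithms, and it also holds for the average-reward criterion. A lower bound on a family of MDPs matches the price charged to a state-action pair. When only some start states matter, the same sampling rule pays only for the states relevant to them.

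## 1 Introduction

An agent with a simulator should spend few samples on a clearly bad action, however far ahead it must plan. Zanette, Kochenderfer and Brunskill [ZKB19] came close to this goal. Write $H=1/(1-\gamma)$, $\Delta_{sa}=V^\star(s)-Q^\star(s,a)$ and $\sigma_{sa}^2=\operatorname{Var}R(s,a)+\gamma^2\operatorname{Var}_{p_{sa}}V^\star$. Their Theorem 2 shows that the algorithm BESPOKE finds an $\epsilon$-optimal policy with

$$\tilde O\Big(\sum_{s,a}\min\Big\{\frac{H^3}{\epsilon^2},\ \frac{\sigma_{sa}^2H^2}{\epsilon^2}+\frac{H^2}{\epsilon},\ \frac{\sigma_{sa}^2}{\Delta_{sa}^2}+\frac{H}{\Delta_{sa}}\Big\}+\gamma S^2AH^2\Big)\tag{1}$$

samples. This bound diverges as $\gamma\to1$, even if the gaps, the variances and the per-step accuracy $\epsilon/H$ stay fixed.

Let $B_\star=1+\max V^\star-\min V^\star$. It is at most $2H$, and it stays bounded as $\gamma\to1$ in every weakly communicating MDP. For $\epsilon\le H$, our main theorem implies the bound

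$$\tilde O\Big(\sum_{s,a}\min\Big\{\frac{B_\star H^2}{\epsilon^2},\ \frac{\sigma_{sa}^2H^2}{\epsilon^2}+\frac{B_\star H}{\epsilon},\ \frac{\sigma_{sa}^2}{\Delta_{sa}^2}+\frac{B_\star}{\Delta_{sa}},\ \frac{B_\star H}{\epsilon\,\Delta_{sa}}\Big\}\Big),\tag{2}$$

without knowledge of $B_\star$. The horizon enters only through the ratio $\epsilon/H$, and the result extends to $\gamma=1$. The first entry is the optimal span-based worst-case rate [ZC24; ZC25; ZC26]. The other entries can be much smaller, by up to a factor of order $A$ in total.

Our approach is to compete with *certificates*: functions that satisfy the Bellman inequalities with some slack and lie just above $V^\star$. We design a sampling rule whose cost is close to that of checking the cheapest certificate, although it never searches for one. A certificate remains useful when the discount factor is lowered. We can therefore plan with a short horizon and still pay according to the gaps of the original problem.

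## 2 Notation and Preliminaries

The MDP has $A$ actions and discount factor $\gamma\in[0,1]$, with $H=\infty$ if $\gamma=1$. Its state space $\mathcal S$ has $S$ elements, except in Proposition 1 and Theorem 3, where it may be countable. A query at $(s,a)$ returns an independent draw $(R,s')$ from a law $p_{sa}$, with $R\in[0,1]$.

For a law $q$ of $(R,s')$ and a bounded function $V$, we write $qV$ and $\operatorname{Var}_qV$ for the mean and variance of $V(s')$. We write $q[V]$ and $\operatorname{sd}_q[V]$ for the mean and standard deviation of $R+\gamma V(s')$. The Bellman operator is $\mathcal TV(s)=\max_ap_{sa}[V]$, and $\operatorname{sp}(V)=\max V-\min V$.

Policies are deterministic and stationary. Let $J^\pi=(1-\gamma)V^\pi$ if $\gamma<1$, and let $J^\pi$ be the long-run average reward if $\gamma=1$. For $\eta\in(0,1]$, a policy is *$\eta$-optimal per step* if $J^\pi(s)\ge\max_{\pi'}J^{\pi'}(s)-\eta$ for all $s$. For $\gamma<1$ this is $\epsilon$-optimality with $\epsilon=\eta H$.

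We fix $c_0=10^{-7}$, $c=c_0/200$ and a failure probability $\delta\in(0,1)$. The letter $C$ denotes universal constants.

**Definition 1** (Potential)**.** A function $h:\mathcal S\to\mathbb R$ is a *potential* if $\operatorname{sp}(\mathcal Th-h)\le c\eta$. Its gaps, variances and range are
$$\Delta_{sa}=\mathcal Th(s)-p_{sa}[h],\qquad \sigma^2_{sa}=\operatorname{Var}R(s,a)+\gamma^2\operatorname{Var}_{p_{sa}}h,\qquad B_h=1+\operatorname{sp}(h).$$

For $\gamma<1$, $V^\star$ is a potential and these are the quantities in (2). For $\gamma=1$, the optimal bias of a weakly communicating MDP is a potential. The price of a pair will be

$$N(\Delta,\sigma,B)=\frac{\sigma^2}{\Gamma^2}+\frac B\Gamma,\qquad\text{where }\ \Gamma=\Delta+\eta+\frac{\eta\sigma^2}{B}.\tag{3}$$

## 3 Sampling Strategy Given a Value Window

In this section $\gamma<1$. We are given a *window* $[m,m+B]$ with $B\ge1$, a finite set $\mathcal S_0$ of start states, an accuracy $\epsilon$, and an integer budget $T\ge2$.

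The window is a guess at the range of $V^\star$ and may be wrong. Let $\operatorname{clip}$ be the projection onto it, and let $V^\circ$ be the fixed point of $\operatorname{clip}\circ\,\mathcal T$. If $V^\star$ lies in the window, then $V^\circ=V^\star$.

For a pair with $n$ samples, define the confidence width
$$b_q(V)=\max\{\sqrt\alpha\,\operatorname{sd}_q[V],\ 2B\alpha\},\qquad \alpha=\frac{64\iota}{n},\qquad \iota=\ln\frac{64T^6}{\delta}.$$
Here $q$ is either the empirical or the true law. This form of width and the next property come from [ZJD21].

**Lemma 1** (Monotone Widths)**.** *For an empirical law $q$, the maps $V\mapsto q[V]\pm b_q(V)$ are monotone and $\gamma$-Lipschitz in $\|\cdot\|_\infty$ on functions with values in the window.*

### 3.1 Oracle Allocation

**Definition 2** (Certificate)**.** A *certificate with margin* $\kappa\in(0,\frac12]$ is a finite set $\mathcal K\supseteq\mathcal S_0$ and a function $v:\mathcal S\to[m,m+3B]$ such that:

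1. the slack $g_{sa}=v(s)-p_{sa}[v]$ is positive for all $s\in\mathcal K$ and all $a$;
2. $v\le V^\star+c_0\kappa\epsilon$ on $\mathcal S_0$;
3. $v\ge m+(1+\kappa)B$ outside $\mathcal K$.

Its cost is
$$\operatorname{cost}(v)=\sum_{s\in\mathcal K}\sum_a\Big(1+\frac{\operatorname{sd}_{p_{sa}}[v]^2}{g_{sa}^2}+\frac B{g_{sa}}\Big).$$

An oracle that knew $v$ could check the first condition with about $\operatorname{cost}(v)$ samples. For the main theorem we take $\mathcal K=\mathcal S$, so the third condition is void.

### 3.2 Algorithm Allocation

A *round* takes a distribution $\rho$ on $\mathcal S_0$ and has two phases. Ties are broken in a fixed order.

**Exploration.** Start with no samples and a counter at zero for each pair. For $t=1,\dots,T$, let $q_{sa}$ be the current empirical laws and proceed as follows.

1. Starting from the constant $m+B$, apply $\lceil H\ln 2T\rceil$ times the operator
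$$\overline{\mathcal T}V(s)=\operatorname{clip}\max_a\{q_{sa}[V]+b_{q_{sa}}(V)\},$$
where an unsampled pair counts as $+\infty$. Call the result $\overline V_t$, and let $\pi_t(s)$ attain the maximum at $V=\overline V_t$. Put $q_s=q_{s,\pi_t(s)}$ and $b_s=b_{q_s}(\overline V_t)$, with $b_s=\infty$ if the pair is unsampled.
2. Consider a walk started from $\rho$. At $s$ it *stops* with probability $\min\{1,b_s/B\}$. Otherwise it *departs*: it vanishes with probability $1-\gamma$ and moves according to $q_s$ with probability $\gamma$. Compute the probability $\bar z_t(s)$ that it stops at $s$ and the expected number $\bar w_t(s)$ of departures from $s$.
3. Draw $s$ with probability proportional to $\bar z_t(s)$, and query $(s,\pi_t(s))$.
4. For each $s$, add $\bar w_t(s)/H$ to the counter of $(s,\pi_t(s))$. Query a pair once whenever the integer part of its counter increases.

**Extraction.** Draw fresh samples, as many for each pair as it received during exploration. Let $\tilde q_{sa}$ be their empirical laws. Starting from the constant $m$, apply $\lceil H\ln 2T\rceil$ times the operator
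$$\underline{\mathcal T}V(s)=\operatorname{clip}\max_a\{\tilde q_{sa}[V]-b_{\tilde q_{sa}}(V)\},$$
where an unsampled pair counts as $-\infty$. Call the result $\underline V$, and let $\pi$ attain the maximum at $V=\underline V$.

The round outputs $\overline V=\min_t\overline V_t$, $\underline V$ and $\pi$. Since $\sum_s\bar w_t(s)\le H$, it makes at most $4T$ queries.

## 4 Algorithm

A round is accurate only on average over $\rho$. SANDWICH repeats it on the start states that remain unresolved.

> **Algorithm 1: SANDWICH**$(\gamma,[m,m+B],\mathcal S_0,\epsilon,T)$
>
> 1. Set $\mathcal R=\mathcal S_0$. Repeat steps 2–4 at most $1+\lfloor\log_2|\mathcal S_0|\rfloor$ times, then *fail*.
> 2. Run a round with $\rho$ uniform on $\mathcal R$.
> 3. Let $\overline V$ be the minimum of the upper functions so far and $\underline V$ the maximum of the lower functions. Take $\pi(s)$ from a round that attains $\underline V(s)$.
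> 4. Delete from $\mathcal R$ the states where $\overline V-\underline V\le\epsilon$. If $\mathcal R$ is empty, *succeed* and return $(\overline V,\underline V,\pi)$.

LADDER guesses the width of the window. It locates the center by doubling the horizon.

> **Algorithm 2: LADDER**$(\gamma,\eta,\delta)$
>
> Fix a state $s^\circ$. For each power of two $T\ge\max\{2,S,1/\eta\}$ in increasing order, and each $B=2,4,\dots,T$:
>
> 1. Set $\bar H=\min\{H,B/\eta\}$ and $k=\max\{1,\lceil\log_2\bar H\rceil\}$. For $j\le k$, set $H_j=\min\{2^j,\bar H\}$ and $\gamma_j=1-1/H_j$.
> 2. Set $\epsilon_j=B/16$ for $j<k$, $\epsilon_k=\eta\bar H/16$, and $x_1=0$.
> 3. For $j=1,\dots,k$, call SANDWICH$(\gamma_j,[x_j-\frac B2,x_j+\frac B2],\mathcal S,\epsilon_j,T)$. If it fails, abandon this $B$. Otherwise, if $j<k$, set $x_{j+1}=(H_{j+1}/H_j)\,\underline V(s^\circ)$.
> 4. If the last $\underline V$ and $\overline V$ lie strictly inside the last window, return the last policy.

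The computation consists of value iteration at horizons at most $T^2$ and of solving linear systems. It takes a number of arithmetic operations polynomial in $T$ and $A$.

**Theorem 1** (LADDER Is Correct)**.** *For every finite MDP and every $\gamma\in[0,1]$, the probability that* LADDER *returns a policy that is not $\eta$-optimal per step is at most $\delta$.*

The proof, in Appendix C, shows that the test in step 4 protects against every wrong guess.

## 5 Sample Complexity Analysis

We first compare SANDWICH with the oracle allocation.

**Proposition 1** (Competing with a Certificate)**.** *Each round of* SANDWICH *has a failure event of conditional probability at most $\delta/T^4$. Outside these events the following hold.*

*(a) We have $\underline V\le V^\circ\le\overline V$ and $\underline V(s)\le\operatorname{clip}(p_{s,\pi(s)}[\underline V])$ for all $s$.*

*(b) Suppose $V^\star$ lies in the window, and let $(\mathcal K,v)$ be a certificate with margin $\kappa$, fixed before the call. The call succeeds if*
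$$T\ \ge\ C\iota\,\frac{\operatorname{cost}(v)}\kappa+C\iota^2\,\frac{|\mathcal K|BH}{\epsilon}.\tag{4}$$

The proof rests on two facts. First, in every exploration step, either the walk is unlikely to stop or leave $\mathcal K$, or with probability $\Omega(\kappa)$ line 3 queries a pair that still has fewer samples than the oracle would give it. So most steps are of the first kind.

Second, line 4 limits the total weight that the walks place on any one sample. Their average then nearly obeys the true dynamics, against all test functions at once. The union bound over test functions is paid once in total, rather than once per pair, which removes the $S^2A$ term.

**Problem Dependent Analysis.** A potential already has slack $\Delta_{sa}$. A small quadratic correction supplies the other two terms of $\Gamma$.

**Lemma 2** (Variance Slack)**.** *Let $\gamma<1$, $B\ge1$, $h:\mathcal S\to[0,B]$ and $\omega\ge0$. Suppose $G=h(s)+\omega-p_{sa}[h]\ge0$. Then $\chi=4H-h^2/B$ satisfies*
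$$\chi(s)-\gamma p_{sa}\chi\ \ge\ 1+\frac{\operatorname{Var}R(s,a)+\gamma^2\operatorname{Var}_{p_{sa}}h}{B}-2G.$$

*Proof.* Write $p=p_{sa}$. Since $h(s)-\gamma ph\le G+1$, we have $h(s)^2-(\gamma ph)^2\le2B(G+1)$. Also $\gamma p(h^2)\ge\gamma^2\operatorname{Var}_ph+(\gamma ph)^2$. The left side of the claim equals $4+(\gamma p(h^2)-h(s)^2)/B$, so it is at least $2-2G+\gamma^2\operatorname{Var}_ph/B$. Finally, $\operatorname{Var}R(s,a)\le B$. □

**Theorem 2** (Sample Complexity of LADDER)**.** *Fix a finite MDP, any $\gamma\in[0,1]$, and any potential $h$. Let*
$$\mathcal C=\sum_{s,a}N(\Delta_{sa},\sigma_{sa},B_h)+\frac{SB_h}{\eta}.$$
*With probability at least $1-\delta$,* LADDER *returns a policy that is $\eta$-optimal per step after at most $C\,\mathcal C\ln^5(2\mathcal C/\delta)$ queries.*

The algorithm does not know $h$. The bound therefore holds for the most favorable approximate solution of the Bellman equation, and in particular for an exact one.

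Proposition 1 also allows us to ignore irrelevant states. Let $\gamma<1$ and suppose that a bound $B\in[1,H]$ on $V^\star$ is known; $B=H$ always works. For a finite $\mathcal K\supseteq\mathcal S_0$, let $V_{\mathcal K}$ equal $(1+\kappa)B$ outside $\mathcal K$ and solve $V_{\mathcal K}=\mathcal TV_{\mathcal K}$ on $\mathcal K$. We call $\mathcal K$ a *$\kappa$-envelope* if $V_{\mathcal K}\le V^\star+c\kappa\epsilon$ on $\mathcal S_0$. That is, a prize of $(1+\kappa)B$ for leaving $\mathcal K$ barely helps at the start states.

**Theorem 3** (Paying Only for an Envelope)**.** *Let $\mathcal S$ be countable, $\epsilon\le B$ and $\eta=\epsilon/H$. Run* SANDWICH *with window $[0,B]$, for increasing powers of two $T\ge\max\{2,|\mathcal S_0|\}$, until it succeeds. Fix any $\kappa\in(0,\frac12]$ and any $\kappa$-envelope $\mathcal K$. Using the gaps and variances of $V^\star$, let*
$$\mathcal C=\kappa^{-3}\sum_{s\in\mathcal K}\sum_aN(\Delta_{sa},\sigma_{sa},B)+\frac{|\mathcal K|B}\eta.$$
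*With probability at least $1-\delta$, the procedure makes at most $C\,\mathcal C\ln^3(2\mathcal C/\delta)$ queries and its policy satisfies $V^\pi\ge V^\star-\epsilon$ on $\mathcal S_0$. It queries only start states and states that the simulator has already returned.*

## 6 Significance of the Bound

**Comparison with BESPOKE.** We have $\Gamma\ge\max\{\eta,\Delta\}$ and $\Gamma^2\ge4\max\{\eta,\Delta\}\,\eta\sigma^2/B$. Hence
$$N(\Delta,\sigma,B)\le\min\Big\{\frac{2B}{\eta^2},\ \frac{\sigma^2}{\eta^2}+\frac B\eta,\ \frac{\sigma^2}{\Delta^2}+\frac B\Delta,\ \frac{2B}{\eta\Delta}\Big\}.$$
For an optimal action the right side is at least $B/\eta$, so it absorbs the term $SB_h/\eta$. Taking $h=V^\star$ and $\eta=\epsilon/H$ gives (2). Up to logarithms, (2) is never larger than (1).

**Long Horizons and Average Reward.** Suppose $B_h=O(1)$ and all but one action in each state have gap $\Omega(1)$. The bounds compare as follows, up to logarithms.

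| Bound | Samples | Covers $\gamma=1$ |
|---|---|---|
| BESPOKE [ZKB19] | $S/\eta^2+SH/\eta+SAH+\gamma S^2AH^2$ | no |
| Span-based minimax [ZC25; ZC26] | $SA/\eta^2$ | yes |
| Theorem 2 | $S/\eta^2+SA$ | yes |

**Tightness of the Price per Pair.** Let $W\ge2$ and $\gamma\in[1-1/W,1]$, and consider three states $x,u,d$.

- Every action pays $1$ at $u$ and $0$ at $d$. It stays there with probability $(1-1/W)/\gamma$ and otherwise moves to $x$.
- At $x$, action $a$ pays $\frac12-\ell_a$. It moves to $u$ and $d$ with probabilities $p_a^+$ and $p_a^-$, and otherwise stays.
- The parameters $\ell_a\in[0,\frac1{16}]$ and $0\le p^+_a\le p^-_a\le\frac18$ are arbitrary, except that some action has $\ell_a=0$ and $p_a^+=p_a^-$.

The function $h=(0,\frac W2,-\frac W2)$ satisfies $\mathcal Th-h\equiv\frac12$, so it is an exact potential.

**Theorem 4** (Lower Bound)**.** *Let $\eta\le1/64$ and $\delta<1/4$. Suppose an algorithm returns, with probability at least $1-\delta$, a policy that is $\eta$-optimal per step on every weakly communicating MDP. On each MDP above, for all but at most one action $a$, its expected number of queries at $(x,a)$ is at least $C^{-1}N(\Delta_{xa},\sigma_{xa},B_h)\ln\frac1{4\delta}$.*

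Thus the effective gap $\Gamma$ has the right form on this whole family. The term $B_h/\Gamma$ is needed even for actions with zero variance.

## 7 Related Literature and Conclusion

**Related Literature.** The closest work is [ZKB19]. We take from it the idea of charging confidence widths to gaps along a visit distribution. Its conclusion also raises the additive term and the case of a given start distribution.

Al Marjani and Proutiere [AP21] treat exact identification as $\delta\to0$. Their terms for suboptimal actions use the maximal deviation of $V^\star$, while optimal actions pay at least $H^2/\Delta_{\min}^2$. Instance-dependent results also exist for value estimation under uniform sampling [Kha+21] and for episodic identification at small $\delta$ [KJ26].

Worst-case rates without a quadratic term in $S$ appear in [AKY20; Li+20]. Zurek and Chen obtained the optimal span-based rate [ZC24], achieved it without knowing the span [ZC25], and determined its logarithmic factor for nonadaptive sampling [ZC26]. These methods sample all pairs equally. We know of no earlier non-asymptotic gap-dependent bound that is uniform in $\gamma$.

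The planners of [GVM16; Jon+20] avoid dependence on $S$, but their bounds count nodes of a tree, and they return one value or one action. Repeated states are merged in [LM20], and regret bounds in terms of reachable states appear in [CPZ24]. Our envelopes are related to those of [Dea+95] and to the cores of [KM19].

Several of our tools are borrowed:

- the total variance argument [GMK13];
- leave-one-out decoupling [AKY20], in its pessimistic form [Li+24];
- planning at a horizon of order span$/\eta$ [WWY22], and selecting that horizon by confidence bounds [ZC25];
- halving the set of unresolved tasks [Blu+17].

The stopped walk resembles search rules that refine the largest contribution to an optimistic policy's uncertainty [MLG05; BM12].

**Conclusion.** Gap- and variance-dependent policy identification needs no dependence on the discount factor once accuracy is measured per step. Our upper bounds concern the total number of samples, and their constants are large. Theorem 4 shows that (3) has the right form, but it does not show that LADDER is optimal on every individual MDP.

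## A Concentration Inequalities

Appendices A and B concern one round, conditionally on everything before it. We subtract $m$ from all values and $(1-\gamma)m$ from all rewards. The window becomes $[0,B]$ and the rewards lie in an interval of length one. Slacks, gaps and widths are unchanged.

Every empirical law has at most $2T$ samples. Hence $\alpha\ge32/T$, and
$$B/T\le B\alpha/32,\qquad B/T\le B\sqrt\alpha/5.\tag{5}$$

*Proof of Lemma 1.* View $q[V]\pm b_q(V)$ as a function of $y_i=R_i+\gamma V(s_i')$, $i\le n$. These lie in a common interval of length $2B$. Any segment in this cube splits into finitely many pieces, on each of which one branch of $b_q$ is active.

On the constant branch the partial derivatives are $1/n$. On the other branch $\operatorname{sd}_q[V]\ge2B\sqrt\alpha$, and they are
$$\frac1n\Big(1\pm\frac{\sqrt\alpha\,(y_i-\bar y)}{\operatorname{sd}_q[V]}\Big)\ge0.$$
In both cases they are nonnegative and sum to one. □

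Call an empirical law $q$ of $p$ *reliable for* $V$ if
$$|q[V]-p[V]|\le\tfrac12b_p(V)\le b_q(V)\le2b_p(V).$$

**Lemma 3** (Reliable Samples)**.** *Fix $V':\mathcal S\to[0,3B]$ and $n\le2T$. With probability at least $1-4e^{-\iota}$, the empirical law of $n$ draws from $p$ is reliable for every $V$ with $\|V-V'\|_\infty\le B/T$.*

*Proof.* The variable $R+\gamma V'(s')$ has range at most $4B$. Put $\varsigma=\operatorname{sd}_p[V']\le2B$. By [MP09, Theorems 3 and 10], each of the following holds with probability at least $1-2e^{-\iota}$:

- the empirical mean is within $\varsigma\sqrt{2\iota/n}+4B\iota/(3n)$ of the true mean;
- for $n\ge2$, the square root of the unbiased sample variance is within $4B\sqrt{2\iota/(n-1)}$ of $\varsigma$.

The second gives $|\operatorname{sd}_q[V']-\varsigma|\le4B\sqrt{2\iota/n}+\varsigma/n\le B\sqrt\alpha$, which also holds trivially for $n=1$.

Replacing $V'$ by $V$ moves each mean and standard deviation by at most $B/T$. By (5),
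$$|b_q(V)-b_p(V)|\le2B\alpha\le\min\{b_q(V),b_p(V)\},$$
$$|q[V]-p[V]|\le\tfrac15\sqrt\alpha\operatorname{sd}_p[V]+B\alpha\big(\tfrac1{25}+\tfrac1{48}+\tfrac1{16}\big)\le\tfrac12b_p(V).\qquad\square$$

Given a certificate $(\mathcal K,v)$, call a pair with $s\in\mathcal K$ *saturated* once $\alpha\le\frac14$ and $b_{p_{sa}}(v)\le g_{sa}/800$. Saturating all these pairs takes $\bar n\le C\iota\operatorname{cost}(v)$ samples. Let $P_t$ be the conditional probability that line 3 of step $t$ queries an unsaturated pair with $s\in\mathcal K$.

Let $\mathcal F$ be the set of functions that equal $B$ outside $\mathcal K$ and take values in $\{0,B/T,\dots,B\}$ on $\mathcal K$. For $f\in\mathcal F$, put $\psi_f=f+f^2/B$. Imagine that exploration reads each pair's samples from an independent infinite sequence, and let $q^n_{sa}$ be the empirical law of its first $n$ entries. With $\lambda=1/(18B)$, define
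$$Z_{sa}(f)=\Big(\sup_{n\ge1}\,n\lambda\big\{(p_{sa}-q_{sa}^n)\psi_f-\lambda\operatorname{Var}_{p_{sa}}\psi_f\big\}-\iota\Big)_+.$$

**Lemma 4** (Good Event)**.** *With probability at least $1-\delta/T^4$:*

- *(G1) all exploration laws are reliable for $V^\circ$;*
- *(G2) all extraction laws are reliable for $\underline V$.*

*If a certificate is given and $T\ge|\mathcal K|A$, the same event can be taken to include:*

- *(G3) all exploration laws are reliable for $v$;*
- *(G4) $\sum_tP_t\le2(\bar n+\iota)$;*
- *(G5) $\sum_{s\in\mathcal K}\sum_aZ_{sa}(f)\le6|\mathcal K|\iota$ for all $f\in\mathcal F$.*

*Proof.* **(G1), (G3).** At most $2T$ distinct pairs are queried. When the $i$-th is first queried, its sequence is independent of the past. Lemma 3 and a union bound over $i,n\le2T$ give failure probability at most $16T^2e^{-\iota}$ for each of the two functions.

**(G2).** Condition on the exploration phase. For a state $s$ and $y\in[0,B]$, replace coordinate $s$ of $\underline{\mathcal T}$ by the constant $y$. Let $V^{s,y}$ be the fixed point of the resulting contraction. It is independent of the fresh samples at $s$, and Lemma 1 gives $\|V^{s,y}-V^{s,y'}\|_\infty\le|y-y'|$.

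The fixed point $V^\infty$ of $\underline{\mathcal T}$ equals $V^{s,V^\infty(s)}$, and $\|\underline V-V^\infty\|_\infty\le B/(2T)$. So $\underline V$ is within $B/T$ of $V^{s,y}$ for some $y\in\{0,B/T,\dots,B\}$. Apply Lemma 3 to each sampled pair and each such $y$. The failure probability is at most $16T^2e^{-\iota}$.

**(G4).** Let $I_t$ indicate the event whose conditional probability is $P_t$. Then $\sum_tI_t\le\bar n$, and $\exp\sum_t(P_t/2-I_t)$ has expectation at most one. Markov's inequality gives failure probability at most $e^{-\iota}$.

**(G5).** Since $0\le\psi_f\le2B$ and $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\,e^{\lambda(p\psi_f-\psi_f(s'))}\le e^{\lambda^2\operatorname{Var}_p\psi_f}.$$
The maximal inequality for nonnegative supermartingales gives $\Pr(Z_{sa}(f)>y)\le e^{-\iota-y}$ for $y\ge0$. Hence $\mathbb Ee^{Z_{sa}(f)/2}\le1+e^{-\iota}$.

The $|\mathcal K|A\le e^\iota$ pairs have independent sequences. For a fixed $f$, the failure probability is therefore at most $e^{1-3|\mathcal K|\iota}$. As $|\mathcal F|\le e^{|\mathcal K|\iota}$, the total is at most $e^{-\iota}$.

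The five failure probabilities sum to at most $64T^2e^{-\iota}=\delta/T^4$. □

## B Helper Lemmas

We work on the good event. By Lemma 1, both value iterations are monotone and contracting, so
$$0\le\overline V_t-\overline{\mathcal T}\,\overline V_t\le\frac B{2T},\qquad0\le\underline{\mathcal T}\,\underline V-\underline V\le\frac B{2T}.\tag{6}$$

### B.1 Validity of the Bounds

**Lemma 5** (Valid Bounds)**.** *For all $t$ and $s$, we have $\underline V\le V^\circ\le\overline V_t$ and $\underline V(s)\le\operatorname{clip}(p_{s,\pi(s)}[\underline V])$.*

*Proof.* By (G1), $\overline{\mathcal T}V^\circ\ge V^\circ$. The iterates started from $B$ therefore stay above $V^\circ$.

By (6) and (G2), $\underline V(s)\le\underline{\mathcal T}\,\underline V(s)\le\operatorname{clip}(p_{s,\pi(s)}[\underline V])$. Thus $\underline V\le\operatorname{clip}(\mathcal T\underline V)$, and iterating gives $\underline V\le V^\circ$. □

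### B.2 The Stopped Walk

For the rest of this appendix, assume the hypotheses of Proposition 1(b). Then $V^\circ=V^\star$ and $T\ge|\mathcal K|A$. The gaps $\Delta_{sa}$ are those of $V^\star$, and we put $\epsilon_0=c_0\epsilon$.

Fix a step $t$, and end the walk as soon as it arrives outside $\mathcal K$. Let $w\le\bar w_t$ and $z\le\bar z_t$ be its departure and stopping measures on $\mathcal K$, and let $\xi$ be its exit measure. Put $\mu=z+\xi$ and $\Lambda_t=B|\mu|$, where $|\cdot|$ denotes total mass. Note that $|\bar z_t|\le|\mu|$. Sums weighted by $w$ run over the states with $w(s)>0$.

Counting arrivals gives $w+\mu=\rho+\gamma\sum_sw(s)q_s$. So for every bounded $f$,
$$\rho f=\sum_sw(s)\big(f(s)-\gamma q_sf\big)+\mu f.\tag{7}$$
The stopping rule gives
$$w(s)b_s\le Bz(s),\qquad\text{and}\qquad Bz(s)\le2w(s)b_s\ \text{ if }b_s\le B/2.\tag{8}$$

If $w(s)>0$, every action at $s$ has been sampled. The choice of $\pi_t$, Lemmas 1 and 5, and (G1) then give $q_s[\overline V_t]+b_s\ge V^\star(s)\ge0$. Clipping cannot increase this quantity, so (5) and (6) give
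$$\overline V_t(s)\le q_s[\overline V_t]+2b_s.\tag{9}$$

**Lemma 6** (Width Comparison)**.** *Let $u$ be $v$ or $V^\star$, with slack $g_s=u(s)-p_{s,\pi_t(s)}[u]\ge0$. Put $D=u-\overline V_t$, $\beta_s=b_{q_s}(u)$, $Y=(\rho D)_++\mu D_-$, and*
$$G=\sum_sw(s)g_s,\qquad E=\sum_sw(s)\max\{b_s,\beta_s\},\qquad M=\sum_sw(s)\min\{b_s,\beta_s\}.$$
*Then*
$$G+\mu D\le\rho D+3E,\qquad G+\mu D_+\le Y+3E,\qquad E\le20M+Y/4.$$

*Proof.* Let $d_s=D(s)-\gamma q_sD$. Reliability and (9) give $d_s\ge g_s-3\max\{b_s,\beta_s\}$. Applying (7) to $D$ yields the first inequality, and hence the second. Since $|d_s|\le d_s+6\max\{b_s,\beta_s\}$, it also yields
$$\sum_sw(s)|d_s|\le Y-\mu D_++6E.$$

Since $-B\le D\le3B$,
$$\gamma^2\operatorname{Var}_{q_s}D\le\gamma q_s(D^2)-(\gamma q_sD)^2\le\gamma q_s(D^2)-D(s)^2+6B|d_s|.$$
Sum with weights $w$ and apply (7) to $D^2$:
$$\sum_sw(s)\gamma^2\operatorname{Var}_{q_s}D\le3B\mu D_++B\mu D_-+6B(Y-\mu D_++6E)\le7BY+36BE.$$

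The triangle inequality for standard deviations gives
$$|b_s-\beta_s|\le\sqrt{\alpha\gamma^2\operatorname{Var}_{q_s}D}\le\frac{\gamma^2\operatorname{Var}_{q_s}D}{72B}+18B\alpha,$$
and $18B\alpha\le9\min\{b_s,\beta_s\}$. Hence $E\le10M+7Y/72+E/2$, which gives the third inequality. □

Call step $t$ *narrow* if $\Lambda_t\le2000\epsilon_0$.

**Lemma 7** (Most Steps Are Narrow)**.** *If step $t$ is not narrow, then $P_t\ge\kappa/1000$. Consequently, at least $T/2$ steps are narrow.*

*Proof.* Apply Lemma 6 with $u=v$. Let $z_{\rm un}$ be the $z$-mass of the states whose pair $(s,\pi_t(s))$ is unsaturated, and put $y=\kappa\epsilon_0+Bz_{\rm un}$.

At a saturated pair, $b_s\le B/2$ and $\beta_s\le g_s/400$. So (8) gives
$$B|z|\le Bz_{\rm un}+2E,\qquad M\le y+G/400.$$
By Definition 2 and Lemma 5, $\rho D\le\kappa\epsilon_0$, and $D\ge\kappa B$ outside $\mathcal K$. Therefore $Y\le\kappa\epsilon_0+B|z|\le y+2E$. Lemma 6 now gives
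$$G+\kappa B|\xi|\le y+5E,\qquad E\le40M+\frac y2\le40y+\frac{y+5E}{10}+\frac y2.$$
Thus $E\le82y$, and
$$\kappa\Lambda_t\le B|z|+\kappa B|\xi|\le2y+7E\le576(\kappa\epsilon_0+Bz_{\rm un}).$$

If $\Lambda_t>2000\epsilon_0$, this forces $z_{\rm un}\ge\kappa|\mu|/1000$. Hence $P_t\ge z_{\rm un}/|\bar z_t|\ge\kappa/1000$. By (G4), at most $2000(\bar n+\iota)/\kappa$ steps are not narrow. By (4), this is at most $T/2$. □

**Lemma 8** (Narrow Steps Are Accurate)**.** *Write $p_s=p_{s,\pi_t(s)}$. In every step,*
$$\rho(\overline V_t-V^\star)+\sum_sw(s)\Delta_{s,\pi_t(s)}\le64\Lambda_t,\qquad\sum_sw(s)\,b_{p_s}(V^\star)\le42\Lambda_t.$$

*Proof.* Apply Lemma 6 with $u=V^\star$. Here $-B\le D\le0$, so $Y\le\Lambda_t$. By (8), $M\le\Lambda_t$. Hence $E\le21\Lambda_t$.

The first inequality of Lemma 6 gives $G-\rho D\le3E+\Lambda_t\le64\Lambda_t$. The second claim follows from $b_{p_s}(V^\star)\le2\beta_s$. □

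### B.3 From the Empirical Walks to the True MDP

**Lemma 9** (Accuracy of a Round)**.** *The output of the round satisfies $\rho(\overline V-\underline V)\le\epsilon/2$.*

*Proof.* Let $F=V^\star-\underline V$, which takes values in $[0,B]$. Let $f\in\mathcal F$ be obtained by rounding $F$ up on $\mathcal K$, so that $f\ge F$ everywhere. Write $\psi=\psi_f$.

Fix a pair $(s,a)$ with $s\in\mathcal K$ that has $n\ge1$ samples at some exploration step, and write $p=p_{sa}$. True widths decrease with the sample size, so we may evaluate all of them at this $n$.

*A Bellman inequality for $f$.* By (G2),
$$\tilde q_{sa}[\underline V]-b_{\tilde q_{sa}}(\underline V)\le p[\underline V]\le p[V^\star]\le B,$$
so clipping cannot decrease the left side. Then (5), (6) and (G2) give $\underline V(s)\ge p[\underline V]-3b_p(\underline V)$. Therefore
$$F(s)\le\Delta_{sa}+\gamma pF+3b_p(V^\star)+3\gamma\sqrt{\alpha\operatorname{Var}_pF}.$$
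The last term is at most $\gamma\operatorname{Var}_pF/(6B)+13.5B\alpha$.

Moreover, $\operatorname{Var}_pF-\operatorname{Var}_pf=\operatorname{Cov}_p(F-f,F+f)\le2B\,p(f-F)$. So replacing $F$ by $f$ can only increase $pF+\operatorname{Var}_pF/(6B)$. Using $f(s)\le F(s)+B/T$, (5) and $2B\alpha\le b_p(V^\star)$, we obtain
$$f(s)\le\Delta_{sa}+10b_p(V^\star)+\gamma pf+\frac{\gamma\operatorname{Var}_pf}{6B}.$$

*Changing the sign of the variance.* The map $\phi(y)=y+y^2/B$ is increasing and $3$-Lipschitz on $[0,B]$. It satisfies
$$\phi(\gamma pf)\le\gamma\phi(pf)=\gamma p\psi-\gamma\operatorname{Var}_pf/B.$$
Also $\operatorname{Var}_p\psi\le9\operatorname{Var}_pf$. Hence
$$\psi(s)\le3\Delta_{sa}+30b_p(V^\star)+\gamma\big(p\psi-\lambda\operatorname{Var}_p\psi\big).$$
The definition of $Z_{sa}$ and the inequality $18B\iota/n\le b_p(V^\star)$ turn this into
$$\psi(s)-\gamma q^n_{sa}\psi\le3\Delta_{sa}+31b_p(V^\star)+\frac{18B\,Z_{sa}(f)}n.$$

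*Averaging the walks.* Let $n_t(s,a)$ be the sample count at the start of step $t$. Insert the last inequality into (7), and use Lemma 8 and $\mu\psi\le2\Lambda_t$:
$$\rho F\le\rho\psi\le1496\Lambda_t+18B\sum_{s\in\mathcal K}\frac{\bar w_t(s)\,Z_{s,\pi_t(s)}(f)}{n_t(s,\pi_t(s))}.\tag{10}$$
Terms with $\bar w_t(s)=0$ are omitted.

By line 4, a pair's counter grows by at most $2$ during the steps that begin with a given sample count. So for every pair,
$$\sum_{t:\,\pi_t(s)=a}\frac{\bar w_t(s)}{n_t(s,a)}\le2H\sum_{n\le2T}\frac1n\le2H\iota.$$

Add $\rho(\overline V-V^\star)\le64\Lambda_t$ to (10), and average over the narrow steps. There are at least $T/2$ of them. Since (G5) holds for all of $\mathcal F$, it applies to the random function $f$. We get
$$\rho(\overline V-\underline V)\le1560\cdot2000\,\epsilon_0+\frac{432\,BH|\mathcal K|\iota^2}T\le\frac\epsilon2,$$
where the last step uses $c_0=10^{-7}$ and (4). □

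## C Main Results

### C.1 Competing with a Certificate

*Proof of Proposition 1.* Lemma 5 gives (a) for each round. The inequalities survive step 3 of SANDWICH because $V\mapsto\operatorname{clip}(p_{sa}[V])$ is monotone.

For (b), Lemma 9 and Markov's inequality show that each round deletes at least half of $\mathcal R$. So $\mathcal R$ is empty after at most $1+\lfloor\log_2|\mathcal S_0|\rfloor$ rounds. □

### C.2 Correctness of LADDER

*Proof of Theorem 1.* At budget $T$ there are $\log_2T$ guesses, at most $2\log_2T$ calls per guess, and at most $2\log_2T$ rounds per call. This makes at most $4\log_2^3T\le T^3$ rounds. All failure events together have probability at most $\sum_T\delta/T\le\delta$. Assume that none occurs.

Suppose LADDER returns $\pi$, and let $[m,m+B]$ be the last window. By Proposition 1(a), $V^\circ$ lies strictly inside it. Clipping is thus inactive, and $V^\circ$ is the optimal value function for discount $\gamma_k$.

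Since $\underline V>m$, part (a) also gives $\underline V(s)\le p_{s,\pi(s)}[\underline V]$ for all $s$. So, with discount $\gamma_k$,
$$m\le\underline V\le V^\pi\le V^\star\le\overline V\le m+B,\qquad\overline V-\underline V\le\eta\bar H/16.$$
If $\gamma_k=\gamma$, we are done.

Otherwise $\bar H=B/\eta$. Take any policy, with transition matrix $P$ and $\gamma_k$-discounted value $V$. Let $Q=(1-\gamma)(I-\gamma P)^{-1}$ if $\gamma<1$, and let $Q$ be the Cesàro limit of the powers of $P$ if $\gamma=1$. The per-step value of this policy under $\gamma$ is
$$Q(I-\gamma_kP)V=\big((1-\gamma)I+(\gamma-\gamma_k)QP\big)V.$$
The matrix on the right is nonnegative, with row sums $1/\bar H$. Hence every policy has per-step value at most $(m+B)/\bar H$, while $J^\pi\ge m/\bar H$. These differ by $\eta$. □

### C.3 Sample Complexity of LADDER

*Proof of Theorem 2.* Adding a constant to $h$ changes nothing in Definition 1, so let $\min h=0$. Put $\omega=\max(\mathcal Th-h)$. Evaluating at a minimizer of $h$ shows that $\omega\ge0$.

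Let $B$ be the least power of two with $B\ge B_h/c$. We show that this guess returns a policy once $T\ge C\iota^2\mathcal C$. Such a $T$ exceeds $B$, so the guess is tried.

**Shortening the horizon.** Let $\mathcal T_j$ and $V_j^\star$ refer to discount $\gamma_j$, and put $h_j=h+H_j\omega$. We have
$$0\le h+\omega-\mathcal Th\le c\eta,\qquad0\le\mathcal Th-\mathcal T_jh\le(\gamma-\gamma_j)\operatorname{sp}(h).$$
The two middle expressions sum to $h_j-\mathcal T_jh_j$. Since $(\gamma-\gamma_j)H_j\le1$, it follows that
$$0\le h_j-V_j^\star\le c\eta H_j+\operatorname{sp}(h)\,\mathbf 1\{\gamma_j<\gamma\}.\tag{11}$$
Now $\eta H_j\le B$ and $\operatorname{sp}(h)\le cB$. So both $h_j$ and $V_j^\star$ are within $B/32$ of $H_j\omega$.

**The windows.** We prove by induction that $|x_j-H_j\omega|\le6B/32$ and that call $j$ succeeds. For $j=1$, the inequality follows from $0\le V_1^\star\le2$.

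If call $j$ succeeds, then $|\underline V(s^\circ)-H_j\omega|\le B/16+B/32$. Multiplying by $H_{j+1}/H_j\le2$ gives the inequality for $j+1$.

It remains to derive success from the inequality. The inequality places both $V_j^\star$ and $h_j$ within $7B/32$ of $x_j$.

**The certificate.** Take $\mathcal K=\mathcal S$, $\kappa=\frac12$ and
$$v=h_j+c\eta\,(4H_j-h^2/B_h).$$
Since $|v-h_j|\le4cB$, the function $v$ lies in the window. We always have $\eta H_j\le16\epsilon_j$, and $B=16\epsilon_j$ whenever $\gamma_j<\gamma$. So (11) gives $v-V_j^\star\le96c\,\epsilon_j\le c_0\epsilon_j/2$.

Under discount $\gamma_j$, the slack $G_{sa}$ of $h_j$ is at least $\Delta_{sa}$. Also $\gamma_j\ge\gamma/2$, because either $\gamma_j=\gamma$ or $H_j\ge2$. By Lemma 2,
$$g_{sa}\ge G_{sa}+c\eta\Big(1+\frac{\sigma^2_{sa}}{4B_h}-2G_{sa}\Big)\ge\frac c4\,\Gamma_{sa},$$
where $\Gamma_{sa}$ is given by (3) with range $B_h$.

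Finally, $v$ is a $1$-Lipschitz function of $h$, so $\operatorname{sd}_{p_{sa}}[v]^2\le2\sigma_{sa}^2$. Since $\Gamma_{sa}\le3B_h$ and $B\le2B_h/c$,
$$\operatorname{cost}(v)\le C\sum_{s,a}N(\Delta_{sa},\sigma_{sa},B_h),\qquad\frac{SBH_j}{\epsilon_j}\le\frac{CSB_h}\eta.$$
Thus (4) holds, and call $j$ succeeds.

**Termination.** In the last call, $\underline V$ and $\overline V$ are within $7B/32+B/16<B/2$ of $x_k$, so the test in step 4 passes. LADDER therefore stops at some $T\le C\mathcal C\ln^2(2\mathcal C/\delta)$.

Budget $T$ uses at most $16T\log_2^3T$ queries, and the budgets double. This gives the stated bound. The failure probability and correctness are as in Theorem 1. □

### C.4 Paying Only for an Envelope

*Proof of Theorem 3.* The failure events again have total probability at most $\delta$. Rewards are nonnegative and $m=0$, so Proposition 1(a) gives $\underline V(s)\le p_{s,\pi(s)}[\underline V]$ everywhere. Upon success, $V^\pi\ge\underline V\ge V^\star-\epsilon$ on $\mathcal S_0$. The walk visits only start states and states returned earlier, which proves the claim about queries.

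We now build a certificate with margin $\kappa/2$. Let $U=V_{\mathcal K}-V^\star$. It lies in $[0,\frac32B]$ outside $\mathcal K$, and hence everywhere by monotonicity and contraction. On $\mathcal K$ it satisfies $U(s)\ge\gamma p_{sa}U-\Delta_{sa}$. Put $\nu=\kappa/6$ and
$$\varphi(y)=(1-\nu)y-\frac{\nu y^2}{4B},\qquad v=V^\star+\varphi(U)+\nu c\eta\,\big(4H-(V^\star)^2/B\big).$$

On $[0,2B]$, the function $\varphi$ is concave, increasing and $(1-\nu)$-Lipschitz, with $\varphi(0)=0$ and $y-\kappa B/2\le\varphi(y)\le y$. The last term of $v$ lies in $[0,c\kappa\epsilon]$. Therefore:

- $0\le v\le3B$ everywhere;
- $v\ge(1+\kappa/2)B$ outside $\mathcal K$;
- $v\le V^\star+2c\kappa\epsilon\le V^\star+c_0(\kappa/2)\epsilon$ on $\mathcal S_0$.

For $s\in\mathcal K$ and $p=p_{sa}$,
$$\varphi(U(s))\ge\gamma\varphi(pU)-(1-\nu)\Delta_{sa}=\gamma\,p\varphi(U)+\frac{\nu\gamma\operatorname{Var}_pU}{4B}-(1-\nu)\Delta_{sa}.$$
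Combining this with Lemma 2 for $h=V^\star$ and $\omega=0$ gives
$$g_{sa}\ge\nu\Big(c\,\Gamma_{sa}+\frac{\gamma\operatorname{Var}_pU}{4B}\Big).$$

The function $v$ is a sum of $1$-Lipschitz functions of $V^\star$ and of $U$. So
$$\operatorname{sd}_p[v]^2\le3\sigma_{sa}^2+3\gamma\operatorname{Var}_pU\le3\sigma_{sa}^2+12Bg_{sa}/\nu.$$
Since $\Gamma_{sa}\le3B$, we obtain $\operatorname{cost}(v)\le C\kappa^{-2}\sum_{s\in\mathcal K}\sum_aN(\Delta_{sa},\sigma_{sa},B)$.

By Proposition 1(b), the call succeeds once $T\ge C\iota^2\mathcal C$. Each call makes at most $8T\log_2T$ queries, which gives the bound. □

## D Lower Bound

*Proof of Theorem 4.* Drop the index $a$. We have $\gamma\ge\frac12$, $\gamma W\ge1$ and $B_h=W+1$. With $\asymp$ denoting equality up to universal factors,
$$\Delta=\ell+\gamma(p^--p^+)\frac W2,\qquad\sigma^2=\frac{\gamma^2W^2}4\big(p^++p^--(p^--p^+)^2\big)\asymp p^-W^2.$$
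Solving the policy evaluation equations, or using renewal at $x$ when $\gamma=1$, shows that playing $a$ at $x$ gives
$$J(x)=\frac12-\frac{\ell+\gamma(p^--p^+)W/2}{1+\gamma(p^++p^-)W}.\tag{12}$$
This formula remains valid when $p^+>p^-$.

At most one action is returned at $x$ with probability above $\frac12$. Fix any other action $a$. Form a second MDP by moving probability $\theta$ from its self-loop to $u$, where
$$\theta=\frac{2\Delta}{\gamma W}+\tau,\qquad\tau=8\eta\Big(\frac1W+p^-\Big)\le\frac18.$$
Then $\max\{p^-,\theta\}\le p^++\theta\le\frac38$, and the self-loop keeps probability at least $\frac12$. Both MDPs are weakly communicating.

By (12), in the second MDP action $a$ achieves
$$J(x)-\frac12=\frac{\gamma\tau W/2}{1+2\ell+2\gamma p^-W+\gamma\tau W}>\eta.$$
Indeed, the numerator equals $4\gamma\eta(1+p^-W)$ and the denominator is at most $3\gamma(1+p^-W)$. Every other action has $J(x)\le\frac12$. So in the second MDP the algorithm must return $a$ with probability at least $1-\delta$.

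Let $p$ and $p'$ be the two laws at $(x,a)$, and let $n_{xa}$ count the queries there. The change-of-measure inequality [KCG16, Lemma 1] states that $\mathbb E[n_{xa}]\,\mathrm{KL}(p\|p')$ is at least the binary relative entropy between the probabilities, under the two MDPs, of any event determined at termination. For the event that $a$ is returned, this entropy is at least $\frac12\ln\frac1{4\delta}$.

Bounding KL by the $\chi^2$-divergence gives
$$\mathrm{KL}(p\|p')\le\frac{2\theta^2}{p^++\theta}\le\frac{4\theta^2}{p^-+\theta}.$$
Finally, $\theta W\asymp\Delta+\eta+\eta\sigma^2/B_h=\Gamma$. Therefore
$$\frac{p^-+\theta}{\theta^2}=\frac{p^-W^2}{(\theta W)^2}+\frac W{\theta W}\asymp\frac{\sigma^2}{\Gamma^2}+\frac{B_h}\Gamma=N(\Delta,\sigma,B_h).\qquad\square$$
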